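\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\SDP}{\mathrm{H}_{\geq}}
\newcommand{\Fe}{\cF^{\tau_1,\tau_2}_{\ep}}
\newcommand{\Fz}{\cF^{\tau_1,\tau_2}_{0}}
\newcommand{\De}{\cD^{\tau_1,\tau_2}_{\ep}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

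\title{Unbalanced Non-commutative Optimal Transport:\\
short proofs of weak duality and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give short, self-contained proofs of the theorems of Gerolin and Monina on von Neumann entropy regularized Unbalanced Non-commutative Optimal Transport: weak duality, existence of a minimizer, and convergence of minima and minimizers when the regularization vanishes or the marginal penalty diverges. The two limits are instances of one comparison inequality, so that neither equi-coercivity nor the fundamental theorem of $\Gamma$-convergence is needed. Weak duality follows by integrating a scalar Cauchy--Schwarz inequality, and holds for singular marginals as well.
\end{abstract}

\section{Introduction}

Let $\cH_1,\cH_2$ be Hilbert spaces of finite dimension, and put $\cH=\cH_1\otimes\cH_2$ and $d=\dim\cH$. Write $\rmH(\cdot)$ for Hermitian operators and $\SDP(\cdot)$ for semi-definite positive ones. Throughout, we fix a cost $C\in\rmH(\cH)$ and marginals $\rho\in\SDP(\cH_1)$, $\sigma\in\SDP(\cH_2)$ of arbitrary rank and trace. For $\ep\geq0$ and $\tau_1,\tau_2>0$, Unbalanced Non-commutative Optimal Transport is the problem of minimizing
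\begin{equation}\label{eq:F}
\Fe(\Gamma)=\Tr[C\Gamma]+\ep\cS[\Gamma]+\tau_1\cE[\Gamma_1|\rho]+\tau_2\cE[\Gamma_2|\sigma]
\end{equation}
over $\Gamma\in\SDP(\cH)$. Here $\Gamma_1=\Tr_2[\Gamma]$ and $\Gamma_2=\Tr_1[\Gamma]$ are the partial traces, and
\begin{equation}\label{eq:E}
\cS[\alpha]=\Tr[\alpha\log\alpha-\alpha],\qquad
\cE[\alpha|\beta]=
\begin{cases}
\cS[\alpha]-\Tr[\alpha\log\beta]+\Tr[\beta] & \text{if }\ker\beta\subset\ker\alpha,\\
+\infty & \text{otherwise,}
\end{cases}
\end{equation}
with each logarithm set to zero on the kernel of its argument.\footnote{The inclusion of kernels is misprinted in reverse in \cite{GM}. We use the standard definition of the Umegaki relative entropy, as does the sequel \cite{CGMP}.} The balanced problem is to minimize
\begin{equation}\label{eq:Finf}
\cF^\infty_\ep(\Gamma)=
\begin{cases}
\Tr[C\Gamma]+\ep\cS[\Gamma] & \text{if }\Gamma_1=\rho\text{ and }\Gamma_2=\sigma,\\
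+\infty & \text{otherwise.}
\end{cases}
\end{equation}

For density matrices, \eqref{eq:Finf} was studied by Feliciangeli, Gerolin and Portinale \cite{FGP}. The relaxation \eqref{eq:F} is due to Gerolin and Monina \cite{GM}. Their main results on it are weak duality \cite[Theorem 3.2]{GM}, existence of a minimizer \cite[Proposition 3.2]{GM}, and convergence of minima and minimizers as $\ep\to0^+$ or $\tau_1=\tau_2\to+\infty$ \cite[Theorem 3.8]{GM}. They approach duality and lower semicontinuity through Legendre transforms. For convergence they prove equi-coercivity and compute a $\Gamma$-limit in each regime, and then apply the fundamental theorem of $\Gamma$-convergence.

Later work also takes these limits by $\Gamma$-convergence: see \cite{CGMP} for $\tau_1,\tau_2\to+\infty$ with definite marginals, and \cite{CGMPP} for $\ep\to0^+$ under linear constraints. Both papers allow general convex regularizations. In \cite{CGMP} strong duality is proved for a different dual functional, and the weak duality of \cite{GM} can be deduced from this with the help of the Golden--Thompson inequality.

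\medskip
\noindent\textbf{Main contributions:}
(i) We prove both parts of the convergence theorem by one argument (Theorem \ref{thm:main}). After division by $\tau$, a large marginal penalty becomes a small regularization, so in both regimes one minimizes $g+\delta f$ with $\delta\to0^+$. Comparison with one minimizer of $g$ then gives the compactness, the limit points and the limit of the values at once. (ii) We prove weak duality (Theorem \ref{thm:dual}) without Legendre transforms, operator convexity or Golden--Thompson, and without the assumption of \cite{GM} that $\rho$ and $\sigma$ are definite. (iii) Existence and the two $\Gamma$-limits are recovered in a few lines (Propositions \ref{prop:exist} and \ref{prop:gamma}). The only matrix theory we use is the spectral theorem with its functional calculus.

\medskip
\noindent\textbf{Methodology and organization of the paper:}
The tools are known, and what we add is the short route through them. Section \ref{sec:classical} recalls the commutative case, using the contraction argument of Chizat, Peyr\'e, Schmitzer and Vialard \cite{CPSV}. Section \ref{sec:dual} treats weak duality. The inequality behind it, Proposition \ref{prop:young}, is known from the theory of measured relative entropy \cite{Petz,BFT}. We prove it by inserting an explicit test operator in the quadratic bound that underlies the variational formulas of Pusz--Woronowicz \cite{PW} and Kosaki \cite{Kos}; see also \cite{LR}. Sections \ref{sec:exist} and \ref{sec:conv}, which do not depend on section \ref{sec:dual}, treat existence and convergence. The comparison used there is the Tikhonov, or viscosity, selection principle \cite{Att}. For the corresponding entropic limits in linear programming and in discrete unbalanced transport, see \cite{CSM,NPT}.

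\section{Unbalanced Optimal Transport}\label{sec:classical}

This section serves only as a model for the duality proof. It also covers the commutative results \cite[Theorem 2.3 and Proposition 2.4]{GM}.

Let $\mu,\nu$ be finite nonzero positive measures on Polish spaces $X,Y$, let $c\in L^\infty(\mu\otimes\nu)$ and $\ep,\tau_1,\tau_2>0$. Put $\KL(\alpha|\beta)=\int(h\log h-h+1)\,d\beta$ if $\alpha=h\beta$, and $+\infty$ if $\alpha\not\ll\beta$. For a finite positive measure $\gamma\ll\mu\otimes\nu$ with marginals $\gamma_1,\gamma_2$, and for $u\in L^\infty(\mu)$, $v\in L^\infty(\nu)$, set $\gamma_{u,v}=e^{(u+v-c)/\ep}\mu\otimes\nu$ and
\begin{align*}
F(\gamma)&=\int c\,d\gamma+\ep\big(\KL(\gamma|\mu\otimes\nu)-\mu(X)\nu(Y)\big)+\tau_1\KL(\gamma_1|\mu)+\tau_2\KL(\gamma_2|\nu),\\
D(u,v)&=-\tau_1\int(e^{-u/\tau_1}-1)\,d\mu-\tau_2\int(e^{-v/\tau_2}-1)\,d\nu-\ep\,\gamma_{u,v}(X\times Y).
\end{align*}
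For bounded $w$ we have
\begin{equation}\label{eq:tilt}
\KL(\alpha|\beta)-\int w\,d\alpha+\int(e^w-1)\,d\beta=\KL(\alpha|e^w\beta)\geq0,
\end{equation}
and three applications of this identity give
\begin{equation}\label{eq:cgap}
F(\gamma)-D(u,v)=\ep\KL(\gamma|\gamma_{u,v})+\tau_1\KL(\gamma_1|e^{-u/\tau_1}\mu)+\tau_2\KL(\gamma_2|e^{-v/\tau_2}\nu)\geq 0.
\end{equation}

\begin{theorem}
In the setting above, the system
\[
u=-\frac{\tau_1\ep}{\tau_1+\ep}\log\int_Ye^{(v-c)/\ep}\,d\nu,\qquad
v=-\frac{\tau_2\ep}{\tau_2+\ep}\log\int_Xe^{(u-c)/\ep}\,d\mu
\]
has exactly one solution $(u^*,v^*)\in L^\infty(\mu)\times L^\infty(\nu)$. It is the only maximizer of $D$, the measure $\gamma^*=\gamma_{u^*,v^*}$ is the only minimizer of $F$, and $F(\gamma^*)=D(u^*,v^*)$.
\end{theorem}

\begin{proof}
Changing $u$ and $v$ by at most $s$ changes the logarithms by at most $s/\ep$. So the right-hand sides define a contraction of $L^\infty(\mu)\times L^\infty(\nu)$ with ratio $\max_i\tau_i/(\tau_i+\ep)$, which has a unique fixed point. The system says that $\gamma^*$ has marginals $e^{-u^*/\tau_1}\mu$ and $e^{-v^*/\tau_2}\nu$. Hence \eqref{eq:cgap} vanishes at $(\gamma^*,u^*,v^*)$, which proves optimality. It then vanishes at $(\gamma,u^*,v^*)$ for every minimizer $\gamma$, and at $(\gamma^*,u,v)$ for every maximizer $(u,v)$. This forces $\gamma=\gamma^*$ and $(u,v)=(u^*,v^*)$.
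\end{proof}

\section{Unbalanced Non-commutative Optimal Transport}

Let $\alpha,\beta\geq0$ act on the same finite-dimensional space, with $\ker\beta\subset\ker\alpha$. Choose orthonormal eigenbases, $\alpha\phi_i=a_i\phi_i$ and $\beta\psi_j=b_j\psi_j$, and put $p_{ij}=|\langle\phi_i,\psi_j\rangle|^2$. The rows and columns of $(p_{ij})$ sum to one. If $b_j=0$, then $\alpha\psi_j=0$, so $a_ip_{ij}=0$ for all $i$. Therefore
\begin{equation}\label{eq:scalar}
\cE[\alpha|\beta]=\sum_{i,j:\ b_j>0}p_{ij}\Big(a_i\log\frac{a_i}{b_j}-a_i+b_j\Big).
\end{equation}
Each bracket is nonnegative and vanishes only if $a_i=b_j$. So if the sum is zero, then $\langle\phi_i,(\alpha-\beta)\psi_j\rangle=(a_i-b_j)\langle\phi_i,\psi_j\rangle=0$ for all $i,j$. This is the usual proof of Klein's inequality: for all $\alpha,\beta\geq0$,
\begin{equation}\label{eq:klein}
\cE[\alpha|\beta]\geq0,\quad\text{with equality if and only if }\alpha=\beta.
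\end{equation}

\subsection{Weak duality}\label{sec:dual}

For $\ep>0$, $U\in\rmH(\cH_1)$ and $V\in\rmH(\cH_2)$, write $U\oplus V=U\otimes\Id+\Id\otimes V$. The dual functional of \cite{GM} is
\[
\De(U,V)=-\tau_1\Tr\big[(e^{-U/\tau_1}-\Id)\rho\big]-\tau_2\Tr\big[(e^{-V/\tau_2}-\Id)\sigma\big]-\ep\Tr\big[e^{(U\oplus V-C)/\ep}\big].
\]
The identity in \eqref{eq:tilt} has no direct matrix analogue, since $e^W\beta$ need not be Hermitian. The inequality, however, remains true.

\begin{proposition}\label{prop:young}
Let $\alpha,\beta$ be semi-definite positive operators and $W$ a Hermitian operator on a finite-dimensional Hilbert space. Then
\[
\Delta(\alpha,\beta,W):=\cE[\alpha|\beta]-\Tr[W\alpha]+\Tr[(e^W-\Id)\beta]\geq0.
\]
\end{proposition}

\begin{proof}
We may assume $\ker\beta\subset\ker\alpha$. For $a,b,t>0$ and $x,y\in\mathbb C$, the Cauchy--Schwarz inequality gives
\[
\frac{ab}{a+tb}\,|x+y|^2\leq\frac at\,|x|^2+b\,|y|^2 .
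\]
Split $\Id=X_t+Y_t$, where $X_t=t(t+e^W)^{-1}$ and $Y_t=e^W(t+e^W)^{-1}$. In the notation of \eqref{eq:scalar}, take $a=a_i$, $b=b_j$, $x=\langle\phi_i,X_t\psi_j\rangle$ and $y=\langle\phi_i,Y_t\psi_j\rangle$, so that $|x+y|^2=p_{ij}$. Sum over $I=\{(i,j):a_ib_j>0\}$, and enlarge the right-hand sum to all pairs $(i,j)$:
\begin{equation}\label{eq:cs}
\sum_Ip_{ij}\frac{a_ib_j}{a_i+tb_j}\leq\frac1t\Tr[\alpha X_t^2]+\Tr[\beta Y_t^2].
\end{equation}
For $a,b>0$ and $w\in\R$ we have, as $T\to+\infty$,
\begin{gather*}
\int_0^T\frac{ab\,dt}{a+tb}=a\log T-a\log\frac ab+o(1),\\
\int_0^T\frac{t\,dt}{(t+e^w)^2}=\log T-1-w+o(1),\qquad
\int_0^T\frac{e^{2w}\,dt}{(t+e^w)^2}=e^w+o(1).
\end{gather*}
Integrate \eqref{eq:cs} over $(0,T)$, applying the last two formulas to the eigenvalues $w$ of $W$. Since $\sum_Ip_{ij}a_i=\Tr[\alpha]$, the terms in $\log T$ cancel, and in the limit
\[
-\sum_Ip_{ij}a_i\log\frac{a_i}{b_j}\leq-\Tr[\alpha]-\Tr[W\alpha]+\Tr[e^W\beta].
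\]
By \eqref{eq:scalar}, the left-hand side equals $-\cE[\alpha|\beta]-\Tr[\alpha]+\Tr[\beta]$, and the claim follows.
\end{proof}

\begin{theorem}[Weak duality]\label{thm:dual}
Let $\ep,\tau_1,\tau_2>0$, $C\in\rmH(\cH)$, $\rho\in\SDP(\cH_1)$ and $\sigma\in\SDP(\cH_2)$. Then
\[
\inf_{\Gamma\in\SDP(\cH)}\Fe(\Gamma)\ \geq\sup_{U\in\rmH(\cH_1),\,V\in\rmH(\cH_2)}\De(U,V).
\]
\end{theorem}

\begin{proof}
Put $G=e^{(U\oplus V-C)/\ep}$. By \eqref{eq:E},
\[
\ep\,\cE[\Gamma|G]=\Tr[C\Gamma]+\ep\cS[\Gamma]-\Tr[U\Gamma_1]-\Tr[V\Gamma_2]+\ep\Tr[G].
\]
Hence, in analogy with \eqref{eq:cgap},
\begin{equation}\label{eq:gap}
\Fe(\Gamma)-\De(U,V)=\ep\,\cE[\Gamma|G]+\tau_1\Delta\Big(\Gamma_1,\rho,-\frac U{\tau_1}\Big)+\tau_2\Delta\Big(\Gamma_2,\sigma,-\frac V{\tau_2}\Big).
\end{equation}
The three terms are nonnegative by \eqref{eq:klein} and Proposition \ref{prop:young}.
\end{proof}

\begin{remark}
We did not quote the Golden--Thompson inequality because Theorem \ref{thm:dual} contains it. Given $A,B\in\rmH(\cH_1)$, take $\cH_2=\mathbb C$, $\ep=\tau_1=\tau_2=1$, $\rho=e^A$, $\Gamma=e^{A+B}$, $\sigma=\Tr[\Gamma]$, $C=-A-2B$, $U=-B$ and $V=0$. Then \eqref{eq:gap} equals $\Tr[e^Ae^B]-\Tr[e^{A+B}]$.
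\end{remark}

\begin{remark}
The Legendre transform computed in the proof of \cite[Theorem 3.2]{GM} amounts to the identity $\inf_W\Delta(\alpha,\beta,W)=0$. This fails for definite density matrices that do not commute \cite[Lemma 1 and Proposition 5]{BFT}; see also \cite[Section 2]{CGMP}. The theorem itself is unaffected, since it needs only $\Delta\geq0$.
\end{remark}

\subsection{Existence of a minimizer}\label{sec:exist}

For $\Gamma\in\SDP(\cH)$, abbreviate
\[
\cJ_\ep(\Gamma)=\Tr[C\Gamma]+\ep\cS[\Gamma],\qquad \cP(\Gamma)=\cE[\Gamma_1|\rho]+\cE[\Gamma_2|\sigma].
\]
Since $s\mapsto s\log s$ is continuous on $[0,\infty)$, the functionals $\cS$ and $\cJ_\ep$ are continuous. The functionals $\cP$ and $\Fe$ are finite exactly on
\[
\cK=\{\Gamma\in\SDP(\cH):\ \Gamma_1=0\text{ on }\ker\rho,\ \ \Gamma_2=0\text{ on }\ker\sigma\},
\]
a closed convex set containing $0$. They are continuous on $\cK$, because by \eqref{eq:E} each relative entropy is there the sum of $\cS[\Gamma_i]$ and an affine function.

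\begin{proposition}[Existence of a minimizer]\label{prop:exist}
Let $\tau_1,\tau_2>0$. Each of $\cS$, $\cJ_\ep$ (for $\ep>0$) and $\Fe$ (for $\ep\geq0$) has compact sublevel sets in $\cK$. In particular, $\Fe$ attains its minimum over $\SDP(\cH)$ for every $\ep\geq0$.
\end{proposition}

\begin{proof}
For $\Gamma\in\cK$ and $s\in\R$, the inequalities $\cE[\Gamma|e^s\Id]\geq0$ and $\cE[\Gamma_1|e^s\rho]\geq0$ give
\[
\cS[\Gamma]\geq s\Tr[\Gamma]-e^sd,\qquad \cE[\Gamma_1|\rho]\geq s\Tr[\Gamma]-e^s\Tr[\rho].
\]
We also have $\Tr[C\Gamma]\geq-\|C\|\Tr[\Gamma]$, $\cE[\Gamma_2|\sigma]\geq0$ and, from $s=0$, $\cS[\Gamma]\geq-d$. Taking $s$ large, we see that each of the three functionals is at least $\Tr[\Gamma]$ minus a constant. As $\|\Gamma\|\leq\Tr[\Gamma]$, the sublevel sets are bounded. They are closed by continuity.
\end{proof}

\subsection{Convergence when $\ep\to0^+$ and when $\tau_1=\tau_2\to+\infty$}\label{sec:conv}

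The two families in question are
\[
\Fe=\Fz+\ep\cS\qquad\text{and}\qquad \cF^\tau_\ep:=\cF^{\tau,\tau}_\ep=\tau\Big(\cP+\frac1\tau\cJ_\ep\Big).
\]
Operators converge in norm, which in finite dimension is the weak* convergence of \cite{GM}. We record the $\Gamma$-limits for completeness; Theorem \ref{thm:main} does not use them.

\begin{proposition}[$\Gamma$-convergence]\label{prop:gamma}
On $\SDP(\cH)$, the functionals $\Fe$ $\Gamma$-converge to $\Fz$ as $\ep\to0^+$, and the functionals $\cF^\tau_\ep$ $\Gamma$-converge to $\cF^\infty_\ep$ as $\tau\to+\infty$.
\end{proposition}

\begin{proof}
Both families converge pointwise, the second by \eqref{eq:klein}, so constant sequences are recovery sequences. The functionals $\Fz$ and $\cP$ are lower semicontinuous, being continuous on the closed set $\cK$ and infinite elsewhere. Let $\Gamma^n\to\Gamma$. If $\ep_n\to0$, then $\ep_n\cS[\Gamma^n]\to0$, which gives the first $\liminf$ inequality. If $\tau_n\to+\infty$, then $\tau_n\cP(\Gamma^n)$ is nonnegative, and tends to $+\infty$ when $\cP(\Gamma)>0$. Since $\cJ_\ep(\Gamma^n)\to\cJ_\ep(\Gamma)$, this gives the second.
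\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $f,g:\cK\to\R$ be continuous. Assume that $f$ has compact sublevel sets and that $g$ attains its minimum $m$. Put $M=\{g=m\}$ and $f_*=\min_Mf$, and for $\delta>0$ let $x_\delta$ minimize $g+\delta f$. Then the $x_\delta$ lie in a compact set, each of their limit points as $\delta\to0^+$ is a minimizer of $f$ on $M$, and
\[
\min_{\cK}\,(g+\delta f)=m+\delta f_*+o(\delta).
\]
\end{lemma}

\begin{proof}
Comparing $x_\delta$ with a minimizer of $f$ on the nonempty closed set $M$, we get
\begin{equation}\label{eq:compare}
f(x_\delta)\ \leq\ f(x_\delta)+\frac{g(x_\delta)-m}{\delta}\ \leq\ f_*.
\end{equation}
Thus $x_\delta$ lies in the compact set $\{f\leq f_*\}$, and $0\leq g(x_\delta)-m\leq\delta(f_*-\min_\cK f)\to0$. Every limit point $x$ therefore lies in $M$ and satisfies $f(x)\leq f_*$, so $f(x)=f_*$. By compactness $f(x_\delta)\to f_*$, and so the middle term of \eqref{eq:compare} tends to $f_*$ as well.
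\end{proof}

\begin{theorem}[Convergence of minima and minimizers]\label{thm:main}
Let $C\in\rmH(\cH)$, $\rho\in\SDP(\cH_1)$ and $\sigma\in\SDP(\cH_2)$.
\begin{itemize}
\item[(i)] Fix $\tau_1,\tau_2>0$ and let $\Gamma^\ep$ minimize $\Fe$. Every sequence $\ep\to0^+$ has a subsequence along which $\Gamma^\ep$ converges, and every such limit $\Gamma^0$ satisfies
\[
\lim_{\ep\to0^+}\Fe(\Gamma^\ep)=\min_{\SDP(\cH)}\Fz=\Fz(\Gamma^0).
\]
\item[(ii)] Fix $\ep>0$, assume $\Tr[\rho]=\Tr[\sigma]$, and let $\Gamma^\tau$ minimize $\cF^\tau_\ep$. Every sequence $\tau\to+\infty$ has a subsequence along which $\Gamma^\tau$ converges. Every such limit $\Gamma^\infty$ has partial traces $\rho$ and $\sigma$, and satisfies
\[
\lim_{\tau\to+\infty}\cF^\tau_\ep(\Gamma^\tau)=\min_{\SDP(\cH)}\cF^\infty_\ep=\cF^\infty_\ep(\Gamma^\infty).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lem:select} with $g=\Fz$, $f=\cS$ and $\delta=\ep$. Its hypotheses hold by Proposition \ref{prop:exist}.

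(ii) Apply it with $g=\cP$, $f=\cJ_\ep$ and $\delta=1/\tau$. By \eqref{eq:klein}, $\cP$ is nonnegative and vanishes exactly when $\Gamma_1=\rho$ and $\Gamma_2=\sigma$. Such a $\Gamma$ exists: take $\rho\otimes\sigma/\Tr[\rho]$, or $0$ if both traces vanish. Hence $m=0$, the set $M$ consists of the $\Gamma\geq0$ with partial traces $\rho$ and $\sigma$, and $f_*=\min\cF^\infty_\ep$. Since $\cF^\tau_\ep=(g+\delta f)/\delta$, the lemma gives all the claims.
\end{proof}

\begin{remark}
Subsequences are in fact unnecessary. If $\alpha,\alpha'\geq0$ are distinct with midpoint $\bar\alpha$, then $\cS[\alpha]+\cS[\alpha']-2\cS[\bar\alpha]=\cE[\alpha|\bar\alpha]+\cE[\alpha'|\bar\alpha]>0$. So in both cases $g$ is convex and $f$ is strictly convex on $\cK$, and $f$ has only one minimizer on $M$. Thus $\Gamma^\tau$ converges to the unique minimizer of \eqref{eq:Finf}, and $\Gamma^\ep$ converges to the minimizer $\Gamma^0$ of $\Fz$ at which $\cS$ is smallest. The lemma also gives $\min\Fe=\min\Fz+\ep\cS[\Gamma^0]+o(\ep)$.
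\end{remark}

\begin{thebibliography}{99}

\bibitem{Att} H.~Attouch, \emph{Viscosity solutions of minimization problems}, SIAM J. Optim., 6 (1996), pp.~769--806.

\bibitem{BFT} M.~Berta, O.~Fawzi, and M.~Tomamichel, \emph{On variational expressions for quantum relative entropies}, Lett. Math. Phys., 107 (2017), pp.~2239--2265. arXiv:1512.02615.

\bibitem{CGMPP} E.~Caputo, A.~Gerolin, N.~Monina, P.~Pelikh, and L.~Portinale, \emph{Quantum thermodynamics and semidefinite programming: regularization and algorithms}, arXiv:2602.23144 (2026).

\bibitem{CGMP} E.~Caputo, A.~Gerolin, N.~Monina, and L.~Portinale, \emph{Quantum optimal transport with convex regularization}, arXiv:2409.03698 (2024).

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X.~Vialard, \emph{Scaling algorithms for unbalanced optimal transport problems}, Math. Comp., 87 (2018), pp.~2563--2609. arXiv:1607.05816.

\bibitem{CSM} R.~Cominetti and J.~San Mart\'{\i}n, \emph{Asymptotic analysis of the exponential penalty trajectory in linear programming}, Math. Programming, 67 (1994), pp.~169--187.

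\bibitem{FGP} D.~Feliciangeli, A.~Gerolin, and L.~Portinale, \emph{A non-commutative entropic optimal transport approach to quantum composite systems at positive temperature}, J. Funct. Anal., 285 (2023), 109963.

\bibitem{GM} A.~Gerolin and N.~Monina, \emph{Non-commutative Optimal Transport for semi-definite positive matrices}, arXiv:2309.04846 (2023).

\bibitem{Kos} H.~Kosaki, \emph{Relative entropy of states: a variational expression}, J. Operator Theory, 16 (1986), pp.~335--348.

\bibitem{LR} A.~Lesniewski and M.~B.~Ruskai, \emph{Monotone Riemannian metrics and relative entropy on noncommutative probability spaces}, J. Math. Phys., 40 (1999), pp.~5702--5724.

\bibitem{NPT} L.~Nenna, P.~Pegon, and L.~Tocquec, \emph{Convergence rates for regularized unbalanced optimal transport: the discrete case}, arXiv:2507.07917 (2025).

\bibitem{Petz} D.~Petz, \emph{A variational expression for the relative entropy}, Comm. Math. Phys., 114 (1988), pp.~345--349.

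\bibitem{PW} W.~Pusz and S.~L.~Woronowicz, \emph{Form convex functions and the WYDL and other inequalities}, Lett. Math. Phys., 2 (1978), pp.~505--512.

\end{thebibliography}

\end{document}
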